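# THE PRICE OF CHOOSING CENSORING POINTS SEQUENTIALLY

Claude

*Autonomous unpublished manuscript*

Independent lifetimes with a continuous survival function $S$ are observed one at a time, and each is censored on the right at a point that may depend on the earlier observations. We study the estimation of $-\log S(t)$, for fixed $t$, from $n$ such observations. Errors are measured in Greenwood standard errors, with a correction for small risk sets.

Whatever the censoring rule, the product limit estimate and the three Bayes estimates of Ferguson and Phadia err by $O((\log n)^{1/2})$ units with high probability. For each continuous $S$ with $0<S(t)<1$, some rule depending on $S$ forces an error of this order almost surely for all large $n$. No estimate that ignores both the rule and the order of the observations has a smaller worst-case order at the 95 percent level.

The best order at that level is $(\log n)^{1/4}$, up to powers of $\log\log n$. It is attained by an explicit estimate that needs no knowledge of the rule, and it cannot be improved even when the rule is known.

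*Key words and phrases.* Censored data, sequential design, product limit estimate, process neutral to the right, likelihood principle, optional stopping.

## 1. Introduction and summary

Items with independent lifetimes $X_1,X_2,\dots$ are tested one after another. Before the $i$th test, the experimenter looks at the results so far and chooses the time $y_i$ at which it will be abandoned. We wish to estimate the probability of surviving a given time $t$. Such data arise in life testing, in inventory control, where the stock censors the demand [11], and in the routing of financial orders [9].

Ferguson and Phadia [8], extending the work of Susarla and Van Ryzin [20], found the posterior distribution from censored data under priors neutral to the right. In their Section 4 they point out that the Bayesian treatment also covers censoring points chosen from past data, since such a choice does not alter the likelihood. This paper asks how far the resulting answers can be trusted in repeated sampling, and whether another method does better.

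Under independent censoring, the product limit estimate [13] is asymptotically normal [5], it obeys an exponential inequality [4], and suitable posteriors agree with it in large samples [15]. Martingale methods [1] allow censoring at age $u$ to depend on events at smaller ages. A sequential rule, however, may use what earlier items did at *greater* ages. This conflict of time scales has been treated for particular designs in [10] and [18].

Less is known for general rules. For discrete lifetimes there are consistency results [11], and an exponential bound whose width grows with the number of support points [9]. The time-uniform bands of [12] require the conditional law of each censoring time to be known. These results do not determine how large the error can be in relation to the reported standard error.

Section 2 describes the sampling scheme and the posterior distributions. In Section 3 we prove an inequality, valid for every rule, which bounds the error by a multiple of $(\log n)^{1/2}$ standard errors. Here the standard error is Greenwood's, corrected for small risk sets as in (2.1).

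Section 4 shows that this order is attained. Recall that optional stopping can lead to a foregone conclusion [3], but that it produces only about $(2\log\log n)^{1/2}$ standard errors, and only at selected sample sizes. For any continuous distribution with $0<S(t)<1$ we construct a rule, tuned to that distribution, which produces order $(\log n)^{1/2}$ standard errors at *every* large sample size. About $n^{3/4}$ items are followed to $t$, and the estimates are consistent. Yet the equal-tailed credible intervals eventually never contain the true value. We then show that every method based on the likelihood alone pays the same worst-case price, so that no choice of prior avoids it.

Section 5 gives the best attainable order, $(\log n)^{1/4+o(1)}$. The upper bound comes from an estimate that discards some of the later observations. The lower bound holds for a single rule, depending on $n$, which is disclosed to the statistician. Thus sequential censoring has an unavoidable cost, and adherence to the likelihood principle squares that cost, up to powers of $\log\log n$.

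The source of these effects is that the time axis can be cut into about $k=\log n$ blocks whose sample sizes are controlled almost separately. The bias of a single adaptively sampled mean is well understood [19]. That many stopping rules together can defeat a Bayesian analysis was shown, in a different model, by Ritov, Bickel, Gamst and Kleijn [17]. Factors $k^{1/2}$ occur in confidence bounds for linear functions of $k$ adaptively sampled means [14], and are unavoidable in regression with unrestricted adaptive covariates [16]. We know of no earlier counterpart of the exponent $1/4$ in these problems.

A numerical illustration closes the paper.

## 2. Sequential censoring and the Bayes estimates

**2.1. The sampling scheme.** Let $X_1,X_2,\dots$ be independent with continuous distribution function $F=1-S$. Fix $t$ with $S(t)>0$, and put $\Lambda=-\log S(t)$. We observe $Z_i=\min(X_i,y_i)$ and whether $X_i\le y_i$. An uncensored observation is called a *death*.

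DEFINITION 1. A *rule* specifies each $y_i$ as a measurable function of the first $i-1$ observations and, possibly, of independent random numbers.

Let $R_i(u)$ be the number of $j\le i$ with $Z_j\ge u$. Write $R=R_n$ and $r=R(t)$. With sums taken over the deaths $u\le t$, define

$$
\hat\Lambda=-\sum_u\log\Big(1-\frac1{R(u)}\Big),\qquad V=\sum_u\frac1{R(u)(R(u)-1)},\qquad \sigma=V^{1/2}+\frac{(\log n)^{1/2}}{r}. \tag{2.1}
$$

Then $e^{-\hat\Lambda}$ is the product limit estimate and $V$ is Greenwood's variance. Some correction to $V^{1/2}$ is needed because $V$ may vanish. The correction in (2.1) is negligible in all our lower bounds. If $r=0$, we set $\sigma=\infty$ and regard every upper bound on an error as true.

The values of $R(u)$ at the deaths are distinct integers greater than $r$. Hence

$$
0\le\hat\Lambda-\sum_u 1/R(u)\le V\le 1/r. \tag{2.2}
$$

DEFINITION 2. An estimate or interval is *order-free* if it is a function of the unordered collection of the $Z_i$ with their death indicators, the same function being used for every rule.

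The likelihood is a function of this collection. So the statistics (2.1) are order-free, as is every Bayes procedure whose prior does not depend on the rule.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless the contrary is stated. Powers of two may have negative exponents.

**2.2. The posterior distribution.** By the *three priors* we mean those treated in detail in [8]:

- the Dirichlet process with continuous parameter $\alpha$, where $\alpha(t,\infty)>0$;
- the gamma process with continuous shape function $\gamma$ and parameter $\tau>0$;
- the simple homogeneous process with continuous $\gamma$ and $\tau>0$.

Write $\tilde S$ for the random survival function and $\Pi_n$ for its posterior distribution.

LEMMA 1. *For each of the three priors there is a constant $b$, depending on the prior and on $t$, such that for $r\ge1$ and $v>0$,*

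$$
\big|-\log\mathcal E(\tilde S(t)\mid\text{data})-\hat\Lambda\big|\le b/r,\qquad \Pi_n\{-\log\tilde S(t)\le\hat\Lambda-bV-v\}\le e^{-v^2/(2V)}. \tag{2.3}
$$

PROOF. By Theorem 4 of [8], $-\log\tilde S(t)$ is a posteriori a sum of independent nonnegative terms of two kinds.

First, there is a jump at each death $u\le t$, with law proportional to $e^{-(R(u)-1)x}\,dH_u(x)$. By Sections 3 and 4 of [8], the density of $H_u$ is proportional to $e^{-\alpha(u,\infty)x}$, to $\int_\tau^{\tau+1}e^{-ax}\,da$, or to $e^{-\tau x}$, respectively. The jump is therefore a mixture of exponential variables with rates in $[R(u)-1,R(u)+b_0]$, where $b_0$ is $\alpha(\mathbb R)$ or $\tau$.

Second, there are the increments between observations, whose prior laws are tilted by $e^{-hx}$ with $h\ge r$. Let $W$ be their sum. Replacing each $h$ by $r$ makes $W$ stochastically larger. Formulas (3.14), (3.25) and (4.3) of [8] then show that $-\log\mathcal Ee^{-W}$ is at most $\gamma(t)/r$ or $\alpha(\mathbb R)/r$.

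Now

$$
\sum_u\Big(\frac1{R(u)-1}-\frac1{R(u)+b_0}\Big)\le(b_0+1)V.
$$

Together with (2.2), this gives the first assertion. For the second, drop $W$ and replace each jump by an exponential variable of rate $R(u)+b_0$. Then apply Chernoff's bound, using $(1+a)^{-1}\le e^{-a+a^2/2}$ for $a\ge0$. ∎

## 3. An inequality valid for every rule

THEOREM 1. *For every continuous $F$, every rule, $n\ge3$ and $z\ge\log n$,*

$$
P\big\{|\hat\Lambda-\Lambda|\le C\big((zV)^{1/2}+z/r\big)\big\}\ge1-e^{-z}. \tag{3.1}
$$

We first change the time scale. The variables $\xi_i=-\log S(X_i)$ are standard exponential. For $0\le x\le\Lambda$, say that item $i$ is at risk at $x$ if $\min(\xi_i,-\log S(y_i))\ge\Lambda-x$. Place its death, if observed by time $t$, at $x=\Lambda-\xi_i$. Thus $x$ measures cumulative hazard *backward* from $t$.

We keep the notation $R_i(x)$ and $R(x)$ for the numbers at risk. At the deaths they agree almost surely with the earlier ones. The function $R(x)$ is nondecreasing and at least $r$.

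The *rank* of a death of item $i$ at $x$ is $R_i(x)$. For integers $l\ge0$, define signed measures on $[0,\Lambda]$, extended by zero outside, by

$$
M_l(J)=\#\{\text{deaths in }J\text{ of rank at most }2^l\}-\int_J\min(R(x),2^l)\,dx.
$$

Let $\omega_l(J)$ be the supremum of $|M_l(I)|$ over subintervals $I$ of $J$. If $g$ is monotone on an interval $J$ and $0\le g\le g_0$, integration over the level sets of $g$ gives

$$
\Big|\int_J g\,dM_l\Big|\le g_0\,\omega_l(J). \tag{3.2}
$$

The restriction on ranks yields variance bounds that do not depend on the rule.

LEMMA 2. *Take finitely many nonrandom intervals $J_l$ and signs $\epsilon_l$. Suppose that $0<\theta\le2^{l-1}$ whenever $J_l$ is nonempty. Then*

$$
\mathcal E\exp\Big\{\theta\sum_l\epsilon_l2^{-l}M_l(J_l)\Big\}\le\exp\Big\{4\theta^2\sum_l2^{-l}|J_l|\Big\}.
$$

PROOF. Put $g(x,\nu)=\theta\sum_l\epsilon_l2^{-l}1\{x\in J_l,\ \nu\le2^l\}$, and consider

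$$
\exp\Big\{\sum_{\text{deaths}}g(x,\text{rank})-\int_0^\Lambda\sum_{\nu=1}^{R(x)}\big(e^{g(x,\nu)}-1\big)\,dx\Big\}.
$$

This is a product over the items. Given the past, the $i$th factor is the likelihood ratio, for one censored observation, of the hazard $\exp g(x,R_{i-1}(x)+1)$ to the hazard 1. The product therefore has mean 1.

If $l$ is the smallest index contributing to $g(x,\nu)$, then $|g(x,\nu)|\le2\theta2^{-l}\le1$. Hence

$$
e^g-1-g\le g^2\le4\theta^2\sum_l4^{-l}1\{x\in J_l,\ \nu\le2^l\}.
$$

Summing over $\nu$ and integrating over $x$ proves the lemma. ∎

LEMMA 3. *Let $z\ge1$ and $h=2^{-a}$, with $a$ an integer. Let $\mathcal L$ be a set of at most $z$ integers $l\ge\max(a,0)$, and fix real numbers $b_l$. With probability at least $1-e^{-z}$,*

$$
\sum_{l\in\mathcal L}2^{-l}\omega_l([b_l,b_l+x_l])\le Czh
$$

*simultaneously for all $x_l\ge0$ such that $\sum 2^{-l}x_l\le zh^2$.*

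PROOF. Put $W_l(x)=M_l((b_l,b_l+x])$. Almost surely there is no death at $b_l$. Since the constraint is preserved when the $x_l$ decrease, it suffices to bound $\sum2^{-l}|W_l(x_l)|$.

The function $W_l(x)+2^lx$ is nondecreasing. So $|W_l(x)|$ exceeds its value at one of the two neighboring multiples of $2^{-l}$ by at most 1. At a cost of $2h$, we may therefore suppose that each $x_l$ is a multiple of $2^{-l}$ and that $\sum2^{-l}x_l\le3zh^2$.

We use chaining. For $q\ge0$, round $x_l$ down to a multiple $x_l^{(q)}$ of $2^lh^24^{-q}$, and put $x_l^{(-1)}=0$. Then $x_l^{(q)}=x_l$ for $q\ge l-a$. The interval $J_{lq}=b_l+(x_l^{(q-1)},x_l^{(q)}]$ is thus empty unless $l\ge a+q$, and

$$
\sum_l2^{-l}|J_{lq}|\le3zh^24^{-q}.
$$

The vector $x^{(0)}$ is specified by at most $z$ nonnegative integers with sum at most $3z$, so it has at most $2^{4z}$ values. Hence $x^{(q)}$, which determines $x^{(q-1)}$, has at most $2^{4z}4^{qz}$ values.

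Apply Lemma 2 with $\theta=2^{q-1}/h$ to each of these values and each choice of signs. The probability that some value has

$$
\sum_l2^{-l}|M_l(J_{lq})|>20(q+1)2^{-q}zh
$$

is at most $2^{5z}4^{qz}e^{3z-10(q+1)z}$. These probabilities sum over $q$ to less than $e^{-z}$, and the thresholds sum to $80zh$. ∎

Take a single index $l$, and let $h$ be the least power of two not below $\max\{2^{-l},(2^{-l}|J|/z)^{1/2}\}$. Lemma 3 shows that for any fixed interval $J$ and any $z\ge1$,

$$
2^{-l}\omega_l(J)\le C\big\{(z2^{-l}|J|)^{1/2}+z2^{-l}\big\}\quad\text{with probability at least }1-e^{-z}. \tag{3.3}
$$

PROOF OF THE THEOREM. Since $P(r\ge1)\le ne^{-\Lambda}$, we may assume that $\Lambda\le2z$. Let $l^*=\lceil\log_2n\rceil$, so that $l^*+1\le4z$. For each $a=0,\dots,l^*$, apply Lemma 3 with $4z$ in place of $z$, with $\mathcal L=\{a,\dots,l^*\}$, and with $b_l=0$. All the conclusions hold with probability at least $1-e^{-z}$. We work on this event and suppose that $r\ge1$.

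Let $l_0=\lceil\log_2r\rceil$. The intervals $I_l=\{x:2^{l-1}<R(x)\le2^l\}$, for $l_0\le l\le l^*$, partition $[0,\Lambda]$. Put

$$
x_l=\sum_{j\le l}|I_j|,\qquad U=\sum_l2^{-l}x_l,\qquad Q=\sum_l2^{-l}\omega_l([0,x_l]).
$$

We have $U\le2\Lambda\le4z$. Choosing for $h$ the least power of two not below $\max\{2^{-l_0},(U/(4z))^{1/2}\}$ gives

$$
Q\le C\{(zU)^{1/2}+z/r\}. \tag{3.4}
$$

Every death in $I_l$ has rank at most $2^l$. So $I_l$ contains at least $2^{l-1}|I_l|-\omega_l([0,x_l])$ deaths, and each adds at least $4^{-l}$ to $V$. As $U\le2\sum2^{-l}|I_l|$, it follows that $V\ge U/4-Q/r$. Combining this with (3.4), we obtain

$$
U\le C(V+z/r^2). \tag{3.5}
$$

Finally, let $A(x)$ be the sum of $1/R$ over the deaths in $[0,x]$. Then $A(x)-x=\sum_l\int_{I_l\cap[0,x]}R^{-1}\,dM_l$. By (3.2), (3.4) and (3.5),

$$
\sup_{0\le x\le\Lambda}|A(x)-x|\le2Q\le C\{(zV)^{1/2}+z/r\}. \tag{3.6}
$$

Take $x=\Lambda$ and use (2.2). ∎

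COROLLARY 1. *For continuous $F$ and any rule, almost surely $|\hat\Lambda-\Lambda|\le C\sigma(\log n)^{1/2}$ for all large $n$. Under each of the three priors the same holds for $-\log\mathcal E(\tilde S(t)\mid\text{data})$.*

This follows from Theorem 1 with $z=2\log n$, the Borel–Cantelli lemma and Lemma 1.

## 4. Censoring to a foregone conclusion

**4.1. Blocks and turns.** Let points $t_0<t_1<\cdots$ divide $(-\infty,t]$ into blocks. Block 0 is $(-\infty,t_0]$, and block $j$ is $(t_{j-1},t_j]$. Suppose that censoring occurs only at ends of blocks.

An item that enters block $j$ alive and under observation makes a *trial* there, and dies in the block with some probability $p_j$. Let $R_j$ be the number of trials so far, and let $\hat p_j$ be the proportion of deaths among them. The sums in (2.1) telescope within blocks:

$$
\hat\Lambda=-\sum_j\log(1-\hat p_j),\qquad V=\sum_j\frac{\hat p_j}{R_j(1-\hat p_j)}. \tag{4.1}
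$$

For any rule, the outcomes have the same law as if an independent Bernoulli$(p_j)$ sequence were drawn in advance for each block and revealed one trial at a time. We use this representation throughout.

A *turn of size $N$ at block $j\ge1$* is the following procedure. Give successive items the censoring point $t_j$ until $R_j\ge N$. If now $\hat p_j>p_j$, stop. Otherwise continue until $R_j\ge2N$.

Call the turn *regular* if it begins with $R_j\le N$. At the end of a regular turn,

$$
\hat p_j-p_j=\Big(\frac{p_j(1-p_j)}N\Big)^{1/2}\Gamma,\qquad \Gamma=G\,1\{G>0\}+\tfrac12(G+G')\,1\{G\le0\}. \tag{4.2}
$$

Here $G$ and $G'$ are the standardized numbers of deaths in the first and second sets of $N$ trials of the block. We have $\mathcal E\Gamma=\frac12\mathcal EG^+$, which tends to $(8\pi)^{-1/2}$ as $Np_j(1-p_j)\to\infty$. Moreover, $\mathcal Ee^{|\Gamma|}$ stays bounded.

Every item in a turn with $X_i>t$ makes a trial in block $j$, so the turn contains at most $2N$ such items. If $S(t)\ge0.9\,S(t_0)$, Hoeffding's inequality therefore gives

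$$
P\{\text{the turn contains more than }3N\text{ items with }X_i>t_0\}\le e^{-cN}. \tag{4.3}
$$

**4.2. A rule that misleads at every large sample size.**

THEOREM 2. *Let $F$ be continuous with $0<S(t)<1$. There are a rule and a constant $c>0$, depending on $F$ and $t$ but not on $n$, such that almost surely, for all large $n$,*

$$
r\asymp n^{3/4},\qquad V\asymp\frac{\log n}{n},\qquad \hat\Lambda-\Lambda\ge c\,\sigma(\log n)^{1/2}.
$$

*Under each of the three priors, almost surely $\Pi_n\{\tilde S(t)\ge S(t)\}\le n^{-c}$ for all large $n$.*

PROOF. Constants in this proof may depend on $S(t)$. Let $\beta=\min(\Lambda/2,1/10)$, and choose $t_j$ so that $\log(S(t_j)/S(t))=\beta16^{-j}$. Then $p_j\asymp16^{-j}$, and (4.3) applies.

The rule runs in epochs $q=4,5,\dots$. In epoch $q$, put $k=\lfloor q/4\rfloor$ and $N_{qj}=16^{q-j}$. The epoch opens with a batch of $N_{q,k+1}$ items having censoring point $t$. It continues with turns of size $N_{qj}$ at blocks $j=k,k-1,\dots,1$. During this epoch, (4.1) holds with $k+2$ pieces, namely blocks $0,\dots,k$ and the remainder $(t_k,t]$. The statements below hold almost surely for all large $q$.

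By (4.3) and the Borel–Cantelli lemma, all but finitely many turns contain at most three times their size in items with $X_i>t_0$. The opening batches up to epoch $q$ contain at most $3N_{q,k+1}$ items in all. So at the start of its turn in epoch $q$, block $j$ has had at most

$$
3\{(16/15)^2-1\}N_{qj}+3N_{q,k+1}+O(1)<N_{qj}
$$

trials, and the turn is regular. Let $\Gamma_{qj}$ be the variable in (4.2), defined from the Bernoulli sequence of block $j$ with $N=N_{qj}$.

The same counts and the strong law give $n\asymp16^q$ and $r\asymp16^{q-k}$ throughout the epoch. For each of the $k+2$ pieces, the death probability $p$ and the number of trials $R$ therefore satisfy

$$
p/R\asymp16^{-q},\qquad pR\ge c16^{q/2}.
$$

The trials in the remainder also form a Bernoulli sequence, since only items with censoring point $t$ have entered it.

Apply Bernstein's inequality and a union bound to the first $17^q$ trials of each piece. In every run of $m$ consecutive trials, the number of deaths differs from $mp$ by at most $C\{(mpq)^{1/2}+q\}$. Hence, throughout the epoch,

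$$
|\hat p-p|\le C4^{-q}q^{1/2}\ \text{ for each piece},\qquad V\asymp q16^{-q}. \tag{4.4}
$$

Consider any moment during the turn at block $J$, where $J=k+1$ denotes the opening batch. A block with $J<j<k$ is as it was left by its turn in epoch $q$. A block with $1\le j<\min(J,k)$ has received at most $4N_{qJ}$ trials since its turn in epoch $q-1$. By the bound on runs, these trials have changed $\hat p_j$ by at most

$$
C\,\frac{(N_{qJ}\,p_j\,q)^{1/2}+N_{qJ}4^{-q}q^{1/2}}{N_{qj}}\le C4^{-q}q^{1/2}4^{j-J}.
$$

At most four pieces remain, and for them we use (4.4). By the convexity of $-\log(1-p)$,

$$
\hat\Lambda-\Lambda\ge\sum_{J<j<k}a_{qj}\Gamma_{qj}+\sum_{1\le j<\min(J,k)}a_{q-1,j}\Gamma_{q-1,j}-C4^{-q}q^{1/2}, \tag{4.5}
$$

where $a_{qj}=\{p_j/((1-p_j)N_{qj})\}^{1/2}\asymp4^{-q}$.

For fixed $q$ and $J$, the sums contain at least $k-2$ terms. The terms come from different blocks and so are independent. The variables $\Gamma$ have means bounded below by a positive constant, and bounded exponential moments. The two sums together thus exceed $cq4^{-q}$, except with probability at most $e^{-cq}$.

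These probabilities are summable over $q$ and $J\le k+1$. Therefore $\hat\Lambda-\Lambda\ge cq4^{-q}$ at all sufficiently late moments. Since $q\asymp\log n$ and $\sigma\asymp q^{1/2}4^{-q}$, the first assertion follows. The second follows from (2.3) with $v=\hat\Lambda-\Lambda-bV$. ∎

**4.3. Arbitrary order-free procedures.** The next theorem shows that the difficulty is not peculiar to the three priors.

THEOREM 3. *Let $n$ be large. Suppose that an order-free interval covers $\Lambda$ with probability at least $0.95$ for every rule and every continuous $F$ with $1/4\le S(t)\le3/4$. Then for some such $F$ and some rule, with probability at least $0.8$, $\sigma$ is finite and the length of the interval is at least $c\,\sigma(\log n)^{1/2}$.*

The following family is used here and in Section 5. Fix $t_0<\dots<t_k=t$ and an integer $K\ge16$ with $K^k\le n^{1/8}$. For $1\le j\le k$, put

$$
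s=n^{-1/2},\qquad N_j=\lceil n^{3/4}\rceil K^{k-j},\qquad \bar p_j=N_js^2. \tag{4.6}
$$

Then $N_j\le2n^{7/8}$, $\sum_j\bar p_j=O(n^{-1/8})$ and $N_j\bar p_j\ge n^{1/2}$.

We take $p_0=1/2$. The conditional law of a lifetime within each block, and beyond $t$, is a fixed continuous law. A distribution is then specified by $p_1,\dots,p_k$, and all those used below have $S(t)=1/2+o(1)$.

PROOF OF THEOREM 3. Take $K=16$ and $k$ as large as is allowed, so that $k\asymp\log n$. Let $p_j=\bar p_j+s\mu_j$, where the $\mu_j$ are independent and uniform on $[-k^2,k^2]$.

For each $\mu$ define two rules. The plus rule makes turns of size $N_j$ at blocks $j=k,\dots,1$, and gives all remaining items the censoring point $t_0$. The minus rule is the same, except that a turn stops at its first stage when $\hat p_j<p_j$. Let $P_+$ and $P_-$ be the resulting joint laws of $\mu$ and the data.

By (4.3), with probability tending to one all turns are regular and are completed before item $n$. On this event $R_0=n$, and $(R_j,\hat p_j)$ is a function of $\mu_j$ and the $j$th Bernoulli sequence.

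We use the following fact [6, Theorem 7.1]. A binomial law of variance $v$ is within $Cv^{-1/2}$, in total variation, of the normal law with the same mean and variance rounded to the nearest integer. In our case

$$
N_jp_j(1-p_j)=(N_js)^2\{1+O(n^{-1/8})\},\qquad N_js\ge n^{1/4}.
$$

Replacing the variance by $(N_js)^2$ costs $O(n^{-1/8})$ in total variation. Rounding the sum of two such normal variables, instead of rounding each, amounts to shifting the second by at most $1/2$. This costs $O(n^{-1/4})$. The probability that rounding affects the decision at the first stage of a turn is also $O(n^{-1/4})$.

Up to a total error $o(1)$, we may therefore suppose that

$$
R_j=\eta_jN_j,\qquad R_j\hat p_j=\text{the integer nearest to }R_j\{\bar p_j+s(\mu_j+\Gamma_j)\}. \tag{4.7}
$$

Here the pairs $(\eta_j,\Gamma_j)$ are independent of one another, of $\mu$ and of $\hat p_0$. Under $P_+$, the variable $\Gamma_j$ is given by (4.2) with standard normal $G,G'$, and $\eta_j$ is 1 or 2 according as $G>0$ or not. Under $P_-$, the sign of $\Gamma_j$ is reversed.

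In both cases $\eta_j$ is uniform on $\{1,2\}$. Given $(\eta_j,\Gamma_j)$, the law of $\mu_j+\Gamma_j$ is within $|\Gamma_j|/(2k^2)$ of that of $\mu_j$. Hence the two laws of the variables (4.7) differ by $O(1/k)$. The unordered sample is determined by these variables, by $\hat p_0$, and by the positions of the deaths within blocks, whose conditional law is fixed. Its laws under $P_+$ and $P_-$ therefore differ by $o(1)$ in total variation.

On the other hand, (4.1), (4.7) and the law of large numbers give, under $P_\pm$,

$$
\hat\Lambda-\Lambda=\pm(8\pi)^{-1/2}ks+o_P(ks).
$$

They also give $\sigma\le Ck^{1/2}s$ with probability tending to one.

So under $P_+$ the interval contains a point below $\hat\Lambda-ks/6$ with probability at least $0.95-o(1)$. Under $P_-$ it contains a point above $\hat\Lambda+ks/6$ with probability at least $0.95-o(1)$. Both events depend only on the unordered sample. They therefore occur together, under $P_+$, with probability at least $0.9-o(1)$. With that probability the length is at least $ks/3\ge c\sigma k^{1/2}$. Some value of $\mu$ does at least as well as this average. ∎

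## 5. The best attainable order

**5.1. An estimate that uses the order of the observations.** The idea is to use, at each age, only the first items to arrive there, up to a cap. Where the cap is reached, the rule has no influence on the number of items used. We set the cap low enough that it is reached in all but about $(\log n)^{1/2}$ of the intervals $I_l$.

Suppose that $r\ge1$, and write $w=\log n$. Let $h$ be the largest power of two not exceeding $\sigma w^{-1/4}$. Let $A(u)$ be the sum of $1/R$ over the deaths in $[u,t]$. Let $m(u)$ be the least power of two not below $\max\{w^2/h,\ A(u)/h^2\}$. Define

$$
\Lambda^*=\sum_{i:\ X_i\le\min(y_i,t)}\frac{1\{R_i(X_i)\le m(X_i)\}}{\min\{R(X_i),\,m(X_i)\}}. \tag{5.1}
$$

This estimate involves neither $F$ nor the rule.

THEOREM 4. *For all $n$ beyond an absolute constant, every continuous $F$ and every rule,*

$$
P\big\{|\Lambda^*-\Lambda|\le C\sigma(\log n)^{1/4}(\log\log n)^{1/2}\big\}\ge1-1/\log n.
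$$

PROOF. We use the scale and notation of Section 3, with $z=w$. As there, we may assume that $\Lambda\le2w$ and $r\ge1$. Outside an event of probability at most $1/n$, (3.5) and (3.6) give

$$
U\le C\sigma^2\le Ch^2w^{1/2},\qquad \sup_x|A(x)-x|\le Chw^{3/4}\le hw. \tag{5.2}
$$

Since $1/(2n)\le h\le1+w^{1/2}$, there are $O(w)$ possible values of $h$. Put $\zeta=4\log w$. We shall use $O(w^2)$ further inequalities, each failing with probability at most $2e^{-\zeta}$. The total probability of failure is thus less than $1/w$ for large $n$.

Let $2^{l_1}$ be the least power of two not below $w^2/h$, and put $c_l=2^lh^2$. Let $J_{l_1}=[0,c_{l_1}]$, and let $J_l=(c_{l-1},c_l]$ for $l>l_1$. The cap equals $2^l$ on the interval $\hat J_l=\{x\in[0,\Lambda]:A(x)\in J_l\}$. Since $1/\min(R,m)=1/m+(1/R-1/m)^+$,

$$
\Lambda^*-\Lambda=\sum_{l\ge l_1}2^{-l}M_l(\hat J_l)+\sum_{j=l_0}^{l^*}\int_{I_j}\Big(\frac1R-\frac1m\Big)^+dM_j. \tag{5.3}
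$$

*The first sum.* As $\Lambda\le2w$ and $A\le w$, only $O(w)$ indices $l$ are involved. Fix a possible value of $h$, so that the $J_l$ are nonrandom. Over the indices involved, $\sum2^{-l}|J_l|\le Cwh^2$. Lemma 2 with $\theta=(\zeta/w)^{1/2}/h$ gives

$$
\Big|\sum_l2^{-l}M_l(J_l)\Big|\le Ch(w\zeta)^{1/2}.
$$

We require this for every possible $h$. We also require (3.3), with $\zeta$ in place of $z$, at index $l$ for the intervals of radius $hw$ about $c_{l-1}$ and $c_l$.

For the value of $h$ actually used, (5.2) shows that $|M_l(\hat J_l)-M_l(J_l)|$ is at most the sum of $\omega_l$ over these two intervals. The cost of replacing $J_l$ by $\hat J_l$ is therefore at most

$$
C\sum_{l\ge l_1}\big\{(\zeta2^{-l}hw)^{1/2}+\zeta2^{-l}\big\}\le Ch.
$$

So the first sum in (5.3) is at most $C\sigma w^{1/4}\zeta^{1/2}$ in absolute value.

*The second sum.* Let $\mathcal B$ be the set of $j$ such that $R(x)<m(x)$ for some $x\in I_j$. Only these indices contribute. For such an $x$ we have $m(x)\ge2^j$.

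If $j\in\mathcal B$ and $j>l_1$, then $A(x)>2^{j-1}h^2\ge w^2h$. By (5.2), $x_j\ge x\ge2^{j-2}h^2$. Each such $j$ adds at least $h^2/4$ to $U$, so there are at most $Cw^{1/2}$ of them.

If $l_0\le j\le l_1$, then $1/(2h)\le r\le2^j\le2w^2/h$. This allows only $O(\log w)$ values of $j$. Hence $|\mathcal B|\le Cw^{1/2}$.

On $I_j$ the integrand equals $1/R-\min(1/R,1/m)$. This is a difference of two monotone functions with values in $[0,2^{1-j}]$. By (3.2), the integral is at most $4\cdot2^{-j}\omega_j([0,x_j])$ in absolute value.

Require (3.3), with $\zeta$ in place of $z$, for all indices $j\le l^*$ and all intervals $[0,2^i]$ with $2^{-l^*}\le2^i\le4w$. Rounding $x_j$ upward and using the Schwarz inequality, we bound the second sum by

$$
C\sum_{j\in\mathcal B}\big\{(\zeta2^{-j}x_j)^{1/2}+\zeta2^{-j}\big\}\le C\big\{(\zeta|\mathcal B|U)^{1/2}+\zeta/r\big\}\le C\sigma w^{1/4}\zeta^{1/2}. \qquad ∎
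$$

**5.2. A lower bound when the rule is known.** The proof of Theorem 3 used the statistician's ignorance of the rule. The next result does not.

THEOREM 5. *For each large $n$ there are a nonrandomized rule and a finite set of continuous distributions $F_0,\dots,F_H$, all with $1/4\le S(t)\le3/4$, having the following property. Let $I$ be any interval, depending in any way on the ordered data and the rule, that covers $\Lambda$ with probability at least $0.95$ under each $F_a$. Then under $F_0$, with probability at least $0.1$, $\sigma$ is finite and*

$$
|I|\ge c\,\sigma\,(\log n/\log\log n)^{1/4}.
$$

The rule watches many alternatives at once. When one of them has gained just enough support from the data, the rule turns to the blocks on which that alternative agrees with $F_0$. This reduces the standard error without settling the question. The change of measure over disjoint events is in the spirit of Farrell [7], and the calculation of overlaps is familiar from sparse detection [2].

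PROOF. In (4.6) take $k=200m^2$ and $K=k^2$, with the integer $m$ as large as is allowed. Then $k\asymp\log n/\log\log n$.

*The alternatives.* Divide blocks $1,\dots,k$ into $m$ groups of $200m$. Let $B$ and $B'$ be formed independently, each by drawing one block at random from every group. Then

$$
\mathcal Ee^{3|B\cap B'|}=\Big(1+\frac{e^3-1}{200m}\Big)^m\le1.11.
$$

Put $H=\lceil e^{m/3}\rceil$. By averaging, there are sets $B_1,\dots,B_H$, each of $m$ blocks, such that

$$
\sum_a\sum_{a'\ne a}e^{3|B_a\cap B_{a'}|}\le1.11H^2. \tag{5.4}
$$

Let $F_0$ have $p_j=\bar p_j$, and let $F_a$ have $p_j=\bar p_j+s1\{j\in B_a\}$. The corresponding values of $\Lambda$ satisfy $\Lambda_a-\Lambda_0\ge ms$. Let $L_a$ be the likelihood ratio of $F_a$ to $F_0$ for the data so far.

*The rule.* There are three stages.

1. For each $j\ge1$, test $N_j$ items with censoring point $t_j$.
2. Repeat this schedule, checking after each item. Break off as soon as some $L_a\ge2H$, and select the least such $a$.
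3. If $a$ was selected, test $mN_j$ items with censoring point $t_j$ for each $j\ge1$ outside $B_a$.

These stages use $O(mn^{7/8})<n$ items. The rest receive the censoring point $t_0$.

Let $\Omega_a$ be the event that $a$ is selected and that, after all $n$ items, $L_a\le2.2H$ and $\sigma\le C_1m^{1/2}s$. Here $C_1$ is a large absolute constant. These events are disjoint. We claim that

$$
\frac1H\sum_aP_a(\Omega_a)\ge0.445-o(1). \tag{5.5}
$$

All error terms below are uniform in $a$.

*The true alternative reaches the threshold.* Imagine that stage 2 is run to its end, so that the observations in the first two stages are independent. Each stage produces $(1/2+o(1))N_j$ trials in block $j$ on average. Under $P_a$, a trial in a block $j\in B_a$ adds to $\log L_a$ a term with mean $(1+o(1))/(2N_j)$.

An item contributes $O(ms)$ to $\log L_a$, plus $O(s/\bar p_j)$ if it dies in a block $j\in B_a$. Each stage therefore contributes mean $(1/4+o(1))m$ and variance $O(m+m^2s^2n^{7/8})=O(m)$.

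Since $\log(2H)=m/3+O(1)$, with probability $1-o(1)$ the ratio $L_a$ is below $2H$ after stage 1 and above it after stage 2. One item changes $\log L_a$ by $o(1)$. So at the first crossing in stage 2, $L_a\le(2+o(1))H$.

*The competitors.* Put $\chi_j=s^2/\{\bar p_j(1-\bar p_j)\}=(1+o(1))/N_j$. Checking one trial at a time shows that

$$
L_{a'}\prod_{j\in B_a\cap B_{a'}}(1+\chi_j)^{-R_j} \tag{5.6}
$$

is a positive martingale of mean 1 under $P_a$. In the first two stages $R_j\le(2+o(1))N_j$, so $(1+\chi_j)^{R_j}\le e^3$.

By the maximal inequality, $L_{a'}$ reaches $2H$ in these stages with probability at most $e^{3|B_a\cap B_{a'}|}/(2H)$. By (5.4), the probability that some $a'\ne a$ does so is at most $0.555$, on average over $a$.

*The third stage.* Suppose that $a$ is selected. A block $j\in B_a$ receives further trials only from items sent to later blocks, and hence at most $2mN_j/K$ of them. Let $\rho$ be the factor by which $L_a$ changes in this stage.

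Conditionally on the past, (5.6) with $a'=a$ gives $\mathcal E_a\rho\le\exp(3m^2/K)=1+o(1)$. Also $\mathcal E_a\rho^{-1}=1$. Thus $\mathcal E_a(\rho+\rho^{-1}-2)\to0$, and $\rho\to1$ in probability. The items with censoring point $t_0$ do not change $L_a$.

*The standard error.* By Hoeffding's inequality, except with probability $o(1)$ we have $r\ge N_k/3$ and $R_j\ge N_j/3$ for all $j\ge1$. When $a$ is selected, we also have $R_j\ge mN_j/3$ for $j\ge1$ outside $B_a$.

Bernstein's inequality, with a union bound over the possible values of $R_j$, gives $\hat p_j\le2\bar p_j$ for $j\ge1$ and $\hat p_0\le3/4$, again except with probability $o(1)$. By (4.1),

$$
V\le Cs^2(1+m+k/m)\le Cms^2.
$$

Since $(\log n)^{1/2}/r=o(s)$, this completes the proof of (5.5).

*Conclusion.* Let $\Omega_a'=\Omega_a\cap\{\Lambda_a\in I\}$. On this event $L_a\le2.2H$. Therefore

$$
P_0\Big(\bigcup_a\Omega_a'\Big)\ge\frac1{2.2H}\sum_aP_a(\Omega_a')\ge\frac{0.445-0.05-o(1)}{2.2}>0.17.
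$$

Hence, with $P_0$-probability at least $0.12$, some $\Omega_a'$ occurs and $I$ also contains $\Lambda_0$. In that case $|I|\ge ms\ge\sigma m^{1/2}/C_1$. Finally, $m^{1/2}\asymp k^{1/4}$. ∎

The results may now be put side by side. Let $\kappa_n$ be the infimum of the numbers $\kappa$ for which some estimate $T$ satisfies $P\{|T-\Lambda|\le\kappa\sigma\}\ge0.95$ for every continuous $F$ and every rule. Let $\kappa_n^0$ be the same infimum over order-free estimates.

COROLLARY 2. *For all large $n$,*

$$
c(\log n)^{1/2}\le\kappa_n^0\le C(\log n)^{1/2},
$$

$$
c\Big(\frac{\log n}{\log\log n}\Big)^{1/4}\le\kappa_n\le C(\log n)^{1/4}(\log\log n)^{1/2}.
$$

*The bounds on $\kappa_n$ hold whether or not $T$ may depend on the rule.*

The upper bounds are Theorems 1 and 4. The lower bounds follow on applying Theorems 3 and 5 to the interval $T\pm\kappa\sigma$.

REMARK 1. There is no conflict with sufficiency. For each fixed rule the unordered sample is sufficient, so a randomized function of it can reproduce the performance of $\Lambda^*$. That function, however, depends on the rule.

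REMARK 2. The two bounds on $\kappa_n$ differ by a factor of order $(\log\log n)^{3/4}$. We have not determined the correct power of $\log\log n$.

## 6. Numerical illustration

The following figures rest on normal approximations and serve only to indicate magnitudes. Consider $k$ blocks with equal values of $p_j/N_j$, each subjected to one regular turn. With normal $G$ and $G'$ in (4.2), the error of a block has mean $0.199$. In the same units, its contribution to Greenwood's variance has mean $0.75$.

By the delta method, $(\hat\Lambda-\Lambda)/V^{1/2}$ is then roughly normal with mean $0.23k^{1/2}$ and standard deviation $0.95$. Table 1 gives the chance that it exceeds $1.96$, an event of nominal probability $0.025$.

TABLE 1. *Approximate one-sided error rates*

| Number of blocks $k$ | 4 | 16 | 64 |
|---|---|---|---|
| Mean standardized error | 0.46 | 0.92 | 1.84 |
| Error rate | 0.06 | 0.14 | 0.45 |

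The sample size needed for $k$ blocks grows exponentially in $k$, so only the first column is near a practical range. The constants in the theorems have not been optimized, and we claim no advantage for $\Lambda^*$ in samples of moderate size.
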